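# The price of fixed random numbers: Lyapunov exponents and the number of scenarios in policy search

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEGASUS method fixes the random numbers of a simulator and maximizes the average return over the resulting $m$ "scenarios." We determine how many scenarios it needs, including the constant, for smooth mixing systems over long horizons. Near a policy with $d$ parameters, the largest error of the value estimates is $(1+o(1))\,\nu\sqrt{d\lambda/m}$. Here $\lambda>0$ is the Lyapunov exponent of the simulator, and $\nu^2$ is the variance per step of the difference between two runs that share their random numbers. The upper bound holds for every such simulator, and the matching lower bound for every nondegenerate one. In particular, longer runs do not remove the error. When $\lambda<0$, the long-horizon error is instead $O(1/m)$. It follows that maximizing the estimates amounts to maximizing the true value plus an explicit bonus for chaos.

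## 1 Introduction

A common way to optimize a controller in simulation is to draw the simulator's random numbers once and reuse them for every candidate policy. Ng and Jordan [9] developed this idea into the PEGASUS method. Its attraction is that the objective becomes deterministic. Its danger is that a policy may be fitted to the particular numbers drawn. One would like to know how large this effect is, and which property of the simulator is responsible.

Earlier analyses give sufficient conditions and worst-case examples. Ng and Jordan bound the number of scenarios by a polynomial in the horizon, a pseudo-dimension and the logarithm of a Lipschitz constant. Bartlett and Tewari [1] replace continuity by bounds on computation. Jain and Varaiya [6], Wang et al. [14] and Reppen and Soner [11] use covering numbers and Rademacher averages. Ng and Jordan also found that two simulators of the *same* process can perform differently: hashing the random numbers made their results worse. None of these bounds determines the actual error of a given simulator. Separately, chaos is known to make the objective rough and its gradients large [10, 7], and Wang, Herbert and Gao [15] relate the Hölder exponent of the objective to the Lyapunov exponent.

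We show that the Lyapunov exponent also determines the statistical error. For a nondegenerate chaotic simulator and a long horizon, the number of scenarios needed for uniform accuracy $\epsilon$ is

$$m=(1+o(1))\,\frac{d\,\max_\theta \lambda(\theta)\nu(\theta)^2}{\epsilon^2}.$$

This holds for each individual system, as both an upper and a lower bound. For a stable simulator, $O(1/\epsilon)$ sufficiently long scenarios are enough. We also identify the objective that the search really optimizes, which is $V+\nu\sqrt{d\lambda^+/m}$.

The idea is as follows. Two policies at distance $e^{-\lambda t}$ produce nearly the same run until time $t$, and then separate. The errors of all the policies therefore resemble a branching random walk with $e^{d\lambda t}$ branches at time $t$, and the maximum of such a walk grows linearly (cf. [4]). The difficulty is that there is no true tree. All branches use the same random numbers, they split at different times in different scenarios, and they keep coming back together. We compare the errors with a true branching walk using Lindeberg's method and a soft maximum, following Chatterjee [5]. We control the near-collisions by combining the two-point Lyapunov functions of Baxendale and Stroock [2] with a leave-one-out argument of the kind used for spin glasses [13].

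Section 2 fixes the setting, and Section 3 defines $\lambda$ and $\nu$. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

The state space $S$ is the unit cube or the flat torus of dimension $n$, with distance $|s-s'|$. Policies $\pi_\theta$ are indexed by $\theta\in\Theta=[0,1]^d$, and may depend on only the observable part of the state. A **simulator** (a deterministic simulative model in [9]) is a function $g(s,a,p)$ that has the law of the next state when $p$ is a vector of uniform random numbers. Write $f(\theta,s,p)=g(s,\pi_\theta(s),p)$.

Given independent $p_0,p_1,\dots$, the **run** of $\theta$ from $s$ is

$$X_0(\theta,s)=s,\qquad X_{t+1}(\theta,s)=f(\theta,X_t(\theta,s),p_t).$$

A **scenario** consists of an initial state, drawn from a fixed distribution, and a sequence $(p_t)$. We draw $m$ independent scenarios, and write $X^i_t(\theta)$ for the run of $\theta$ in the $i$-th one.

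Two assumptions are in force throughout.

**(S) Smoothness.** The map $f$ is twice continuously differentiable in $(\theta,s)$, with first and second derivatives bounded uniformly in $p$. The reward $R:S\to\mathbb R$ is Lipschitz.

**(M) Mixing.** $|\mathbf E R(X_t(\theta,s))-\mathbf E R(X_t(\theta,s'))|\le Ce^{-ct}$ for all $\theta,s,s',t$.

Only measurability is required in $p$. Constants $C,c>0$ may depend on the system, but not on $m$ or the horizon.

We normalize returns to be rewards per step. **Weights of horizon $H\ge1$** are numbers $w_0\ge w_1\ge\dots\ge0$ that sum to one and satisfy $w_t\le(3/H)e^{-t/H}$. These include the average over $H$ steps and discounting with $H=1/(1-\gamma)$. They also include discounting truncated after at least $H$ steps and renormalized. The value and its PEGASUS estimate are

$$V(\theta)=\sum_t w_t\,\mathbf E R(X^1_t(\theta)),\qquad \hat V(\theta)=\frac1m\sum_{i=1}^m\sum_t w_tR(X^i_t(\theta)).$$

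For one fixed policy, $\hat V-V$ is $O(1/\sqrt{mH})$ in $L^2$. Our concern is the largest error over all policies. Limits "as $m,H\to\infty$" allow the two to grow at any relative rate.

## 3 Measuring a simulator

### 3.1 The exponent and the variance

Define

$$\lambda(\theta)=\lim_{t\to\infty}\frac1t\sup_s\mathbf E\log\Big\|\frac{\partial X_t}{\partial s}(\theta,s)\Big\|\ \in[-\infty,\infty),$$

$$\nu(\theta)^2=\lim_{t\to\infty}\frac1t\sup_{s,s'}\mathbf E\Big(\sum_{k<t}\big[R(X_k(\theta,s))-R(X_k(\theta,s'))\big]\Big)^2 .$$

The first is the top **Lyapunov exponent**. In the second, both runs use the same random numbers. Both limits exist and are upper semicontinuous in $\theta$ (Appendix A). They depend on $g$, and are not determined by the transition probabilities. With $\lambda^+=\max(\lambda,0)$, set

$$\kappa(\theta)=\nu(\theta)\sqrt{d\,\lambda(\theta)^+}.$$

### 3.2 Nondegenerate simulators

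A lower bound must exclude parameters that have no effect, and symmetries that lock different runs together. For two runs $X_t(\theta,s)$ and $X_t(\theta',s')$ with the same random numbers, let $\Delta_t$ be their distance, and let $\rho_t=(\Delta_t^2+|\theta-\theta'|^2)^{1/2}$. Let $DX_t$ be the derivative of $X_t$ in $(\theta,s)$.

**Definition.** The simulator is **nondegenerate** at $\theta_0$ if $\lambda(\theta_0)>0$ and the following hold.

- **(N1)** *Runs do not collapse suddenly.* For some $\alpha_0>0$, we have $\mathbf E\rho_1^{-\alpha_0}\le C\rho_0^{-\alpha_0}$ for all $s,s'$ and all $\theta,\theta'$ near $\theta_0$.
- **(N2)** *Every perturbation grows.* For each $s$ and each nonzero $\xi\in\mathbb R^{d+n}$, almost surely $\liminf_t\frac1t\log|DX_t(\theta_0,s)\xi|\ge\lambda(\theta_0)$.
- **(N3)** *Separated runs have one equilibrium.* The pair chain $(X_t(\theta_0,s),X_t(\theta_0,s'))$ has at most one stationary law that gives no mass to the diagonal.

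Condition (N1) is automatic if the maps $s\mapsto f(\theta,s,p)$ have uniformly Lipschitz inverses. Conditions like (N2) and (N3) are standard for random dynamical systems [2, 3]. They hold when the noise is rich enough.

**Proposition 1** *Suppose that $\lambda(\theta_0)>0$ and (N1) holds. Suppose also that, at $\theta_0$:*

*(a) from any two distinct states, the pair chain can reach every subset of $S\times S$ of positive Lebesgue measure;*

*(b) for each $s$ and $\xi\ne0$, there is a $t$ such that $(X_t,DX_t\,\xi)$ has a density on $S\times\mathbb R^n$.*

*Then the simulator is nondegenerate at $\theta_0$.*

The proof is in Appendix A.

## 4 Main theoretical results

### 4.1 The case of stable simulators

When nearby runs attract, long scenarios are useful, down to an error of order $1/m$.

**Theorem 2** *If $\lambda(\theta)<0$ for all $\theta\in\Theta$, then for all $m$ and $H$,*

$$\mathbf E\sup_\Theta|\hat V-V|\le C\Big(\frac1m+\sqrt{\frac{\log(2mH)}{mH}}\Big).$$

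The proof is in Appendix B.

### 4.2 The case of chaotic simulators

The following is our main result.

**Theorem 3** *Let $m,H\to\infty$.*

*(a) For every nonempty compact $K\subseteq\Theta$,*

$$\mathbf E\Big(\sqrt m\,\sup_K|\hat V-V|-\max_K\kappa\Big)^+\to0 .$$

*(b) Let the simulator be nondegenerate at $\theta_0$. Let $Q\subseteq\Theta$ be cubes, depending on $m$ and $H$, that converge to the point $\theta_0$ and have side $e^{-o(H)}$. Then*

$$\sqrt m\,\sup_Q(\hat V-V)\to\kappa(\theta_0)\quad\text{in }L^1 .$$

Thus even a very small neighborhood of $\theta_0$ contains a policy whose value is overestimated by about $\kappa(\theta_0)/\sqrt m$.

**Corollary 4** *Suppose that the simulator is nondegenerate wherever $\lambda>0$, and let $\kappa_*=\max_\Theta\kappa$. Let $m,H\to\infty$.*

*(i) $\sqrt m\sup_\Theta|\hat V-V|\to\kappa_*$ in $L^1$. If $\kappa_*>0$, then as $\epsilon\to0$ and $H\to\infty$, the least $m$ for which $\mathbf E\sup_\Theta|\hat V-V|\le\epsilon$ is $(1+o(1))\kappa_*^2/\epsilon^2$.*

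*(ii) Suppose also that $\log m=o(H)$, and let $\hat\theta$ maximize $\hat V$. Then $\hat V(\hat\theta)$ and $V(\hat\theta)+\kappa(\hat\theta)/\sqrt m$ are both equal to*

$$\max_\theta\Big\{V(\theta)+\nu(\theta)\sqrt{\frac{d\,\lambda(\theta)^+}{m}}\Big\}+o_P\Big(\frac1{\sqrt m}\Big).$$

By (ii), the search will pass over a stable policy in favor of a worse chaotic one whenever the bonus exceeds the loss in value, to leading order. Theorem 3 and Corollary 4 are proved in Appendix C.

**Remark.** Under (S) and (M), a routine covering argument bounds the error by $C/\sqrt m$, with $C$ depending on worst-case derivatives. The content of Theorem 3 is the exact constant, and the fact that it is attained. The theorem is asymptotic, and Corollary 4(ii) concerns the exact maximizer. The overfitted policies in the proof use on the order of $\lambda H$ bits per parameter, and we do not claim that a given local optimizer finds them.

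## 5 Examples

Our first example is a smooth version of the hashing experiment in [9]. Let $S=\mathbb R/\mathbb Z$, let $R$ be nonconstant, and let the next state be uniform whatever the action. Take $\pi_\theta(s)=\sum_{l=1}^d\theta_l\sin(2\pi ls)/(2\pi ld)$, so that $|\pi_\theta'|\le1$. With the simulator $g(s,a,p)=p$, the uniform error is $O(1/\sqrt{mH})$. For $k\ge1$, the same process is also simulated by

$$g_k(s,a,(p,p'))=p+a+k\sin2\pi(s+p')\pmod 1 .$$

Now $\partial f/\partial s=\pi_\theta'(s)+2\pi k\cos2\pi(s+p')$. Since $\int_0^1\log|x+y\cos2\pi u|\,du=\log(y/2)$ for $|x|\le y$, we have $\lambda(\theta)=\log(\pi k)$ for every $\theta$.

We check the hypotheses of Proposition 1. After one step, the difference of two runs is a constant plus a cosine with uniform phase and amplitude $2k\sin(\pi\Delta_0)\ge4\Delta_0$. Hence $\Pr[\Delta_1\le x]\le C\sqrt{x/\Delta_0}$. Together with $\rho_1\ge|\theta-\theta'|$, this gives (N1) with $\alpha_0=1/4$.

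Take $\theta=\theta'$. If the amplitude is at least $1/2$, the next pair has a positive density. Otherwise the distance at least doubles with positive probability. This gives (a).

Given the past, $(X_{t+1},DX_{t+1}\xi)$ has a density whenever $DX_t\xi\ne0$. For some $t\le2$ the latter holds almost surely, because a nonzero trigonometric polynomial has finitely many zeros. This gives (b).

Finally, the proof of Lemma 7 shows that $\nu^2$ is the mean of $(R(s)-R(s'))^2$ under the stationary law of separated pairs. By (a), this is positive. So hashing raises the error to

$$(1+o(1))\max_\theta\nu(\theta)\sqrt{d\log(\pi k)/m},$$

however long the runs are.

The second example shows that a good simulator often exists. Suppose that $S$ is a torus, and that the transition density is smooth in $(\theta,s,s')$ and at least $2c$. Use the usual splitting construction [8]. With probability $c$, draw the next state uniformly, from the random numbers alone. Otherwise draw it from the residual density by inverting conditional distribution functions. This simulator satisfies (S) and (M), and $\lambda=-\infty$. By Theorem 2, $O(1/\epsilon)$ sufficiently long scenarios are enough.

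Lastly, nondegeneracy cannot be dropped from Theorem 3(b). On the circle, take $f=ks+\theta+p$ with $k\ge3$ odd, $R(s)=\cos2\pi s$, and a uniform initial state. Then $\lambda=\log k$, and antipodal runs give $\nu^2=2$. But $\theta$ rotates all scenarios by the same angle, so

$$|\hat V-V|\le\sum_tw_t\Big|\frac1m\sum_je^{2\pi\mathrm iX^j_t(0)}\Big| .$$

The right side has mean at most $1/\sqrt m$ for every $k$.

## 6 Conclusions

For smooth mixing systems, the cost of fixing the random numbers is governed by how runs with the same numbers move relative to one another. If they attract, a few long scenarios suffice. If they repel and the simulator is nondegenerate, the error is $\nu\sqrt{d\lambda/m}$, and the search is biased toward chaotic policies. This gives a quantitative meaning to the advice in [9] to prefer simple simulators. The exact long-horizon error for a small fixed $m$, and the amount of overfitting that local search can reach, remain open.

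## References

[1] P. Bartlett and A. Tewari. Sample complexity of policy search with known dynamics. *NIPS*, 2006.

[2] P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80, 1988.

[3] A. Blumenthal, M. Coti Zelati and R. Gvalani. Exponential mixing for random dynamical systems and an example of Pierrehumbert. *Ann. Probab.* 51, 2023.

[4] A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* 40, 2004.

[5] S. Chatterjee. A simple invariance theorem, arXiv:math/0508213; An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424. 2005.

[6] R. Jain and P. Varaiya. Simulation-based uniform value function estimates of Markov decision processes. *SIAM J. Control Optim.* 45, 2006.

[7] L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

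[8] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge, 2009.

[9] A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

[10] P. Parmas, C. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.

[11] A. M. Reppen and H. M. Soner. Deep empirical risk minimization in finance: looking into the future. arXiv:2011.09349, 2020.

[12] D. Ruelle. Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS* 50, 1979.

[13] M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.

[14] H. Wang, S. Zheng, C. Xiong and R. Socher. On the generalization gap in reparameterizable reinforcement learning. *ICML*, 2019.

[15] T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

## Appendix A: Runs that share their random numbers

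We begin with the standard martingale decomposition. By (M) and the Markov property, $\mathbf ER(X_t(\theta,s))$ is within $Ce^{-ct}$ of a limit $\bar V(\theta)$. So

$$h_\theta(s)=\sum_t\big(\mathbf ER(X_t(\theta,s))-\bar V(\theta)\big)$$

is bounded and jointly continuous. Put

$$\Psi_L(\theta,s)=\sum_{t<L}\big(R(X_t)-\bar V(\theta)\big)+h_\theta(X_L)-h_\theta(s). \tag{1}$$

As a process in $L$, this is a mean-zero martingale with bounded increments. For fixed $L$, it is continuous in $(\theta,s)$, uniformly in the random numbers. Define

$$\Gamma_L(\theta,s,\theta',s')=\frac1L\,\mathbf E\big(\Psi_L(\theta,s)-\Psi_L(\theta',s')\big)^2 .$$

By orthogonality of the increments, $L\sup_{s,s'}\Gamma_L(\theta,s,\theta,s')$ is subadditive in $L$. Since $h_\theta$ is bounded,

$$\nu(\theta)^2=\lim_L\sup_{s,s'}\Gamma_L(\theta,s,\theta,s')=\inf_L\sup_{s,s'}\Gamma_L(\theta,s,\theta,s'). \tag{2}$$

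Write $Y_t=\partial X_t/\partial s$. The sequence $\sup_s\mathbf E\log\|Y_t\|$ is also subadditive. So $\lambda$ and $\nu^2$ exist, and are infima of upper semicontinuous functions.

We will also use the fact that the weights $w$ are a mixture of the uniform weights on $\{0,\dots,T-1\}$, with probabilities $P(T)=T(w_{T-1}-w_T)$. These satisfy

$$\sum_TP(T)/T\le 3/H,\qquad\sum_TP(T)\,T\le CH. \tag{3}$$

**Lemma 5** *Let $\Lambda>\lambda(\theta_0)$. There are $\alpha\in(0,1]$, an integer $\ell$, constants $\delta_0,C>0$ and a neighborhood $U$ of $\theta_0$ such that, if $\theta,\theta'\in U$ and $\Delta_0\le\delta_0$, then*

$$\mathbf E\Delta_\ell^\alpha\le e^{\alpha\Lambda\ell}\Delta_0^\alpha+C|\theta-\theta'|^\alpha .$$

**Proof.** Choose $\ell$ with $\sup_s\mathbf E\log\|Y_\ell(\theta_0,s)\|<\Lambda\ell$. By monotone convergence and compactness, the same holds for $Z_s=\|Y_\ell(\theta_0,s)\|+\zeta$ with some $\zeta>0$. Since $\log Z_s$ is bounded, $\sup_s\mathbf EZ_s^\alpha\le e^{\alpha\Lambda\ell}$ for small $\alpha$. By (S), if $U$ and $\delta_0$ are small, then $\Delta_\ell\le Z_s\Delta_0+C|\theta-\theta'|$. Now use $(x+y)^\alpha\le x^\alpha+y^\alpha$. □

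**Lemma 6** *Let the simulator be nondegenerate at $\theta_0$, and let $0<\Lambda<\lambda(\theta_0)$. There are $\alpha\in(0,\alpha_0)$, $\ell$, $C_1$ and a neighborhood $U$ of $\theta_0$ such that, for all $\theta,\theta'\in U$, all $s,s'$ and all multiples $L$ of $\ell$,*

$$\mathbf E\rho_L^{-\alpha}\le e^{-\alpha\Lambda L}\rho_0^{-\alpha}+C_1 .$$

**Proof.** Let $A_t$ be the derivative of $(\theta,s)\mapsto(\theta,X_t)$ at $(\theta_0,s)$. Iterating (N1) gives $\mathbf E(\rho_t/\rho_0)^{-\alpha_0}\le C^t$. By Fatou's lemma, $\mathbf E|A_t\xi|^{-\alpha_0}\le C^t$ for unit vectors $\xi$. Also $|A_t\xi|\le C^t$. So the variables $\frac1t\log|A_t\xi|$ are uniformly integrable. It follows that $u_t(s,\xi)=\mathbf E\log|A_t\xi|$ is continuous and at least $-Ct$. By (N2), $\liminf u_t/t\ge\lambda(\theta_0)$ at every $(s,\xi)$.

Fix $\Lambda'\in(\Lambda,\lambda(\theta_0))$. By compactness, there are $t_0$ and a measurable choice $t(s,\xi)\in\{1,\dots,t_0\}$ with $u_{t(s,\xi)}(s,\xi)\ge\Lambda't(s,\xi)$. Cut $\ell$ steps into successive segments, applying this choice to the current state and direction, until fewer than $t_0$ steps remain. The Markov property gives $u_\ell\ge\Lambda'(\ell-t_0)-Ct_0$. Thus $\inf u_\ell>\Lambda\ell$ for a large $\ell$. Since $\mathbf E|A_\ell\xi|^{-\alpha}=1-\alpha u_\ell+O(\alpha^2)$ uniformly, a small $\alpha\le\alpha_0/2$ gives

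$$\sup_{s,\xi}\mathbf E|A_\ell\xi|^{-\alpha}<e^{-\alpha\Lambda\ell}.$$

Let $\xi$ be the direction from $(\theta,s)$ to $(\theta',s')$. By (S), $\rho_\ell/\rho_0-|A_\ell\xi|\to0$ uniformly as $\rho_0\to0$ and $\theta\to\theta_0$. Both terms have bounded moments of order $-\alpha_0$. Hence $\mathbf E\rho_\ell^{-\alpha}\le e^{-\alpha\Lambda\ell}\rho_0^{-\alpha}$ when $U$ is small and $\rho_0$ is below some threshold. Above the threshold, (N1) bounds $\mathbf E\rho_\ell^{-\alpha}$ by a constant. Iterating and summing a geometric series proves the lemma. □

**Lemma 7** *Let the simulator be nondegenerate at $\theta_0$. For each $\delta>0$, $\Gamma_L(\theta_0,s,\theta_0,s')\to\nu(\theta_0)^2$ uniformly over $|s-s'|\ge\delta$.*

**Proof.** The function $q(s,s')=\Gamma_1(\theta_0,s,\theta_0,s')$ is continuous and vanishes on the diagonal. The quantity $\Gamma_L$ is the integral of $q$ against the average law of the pair chain over its first $L$ steps. The chain is Feller, so every weak limit of such averages as $L\to\infty$, from any starting pairs, is stationary.

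If the starting pairs are $\delta$ apart, Lemma 6 and (N1) bound $\mathbf E\Delta_t^{-\alpha}$ uniformly in $t$. The limit then gives no mass to the diagonal, so it is the unique law $\mu_2$ of (N3). Thus $\Gamma_L\to\int q\,d\mu_2$ uniformly over such pairs.

The diagonal is absorbing, so any stationary law is a mixture of $\mu_2$ and a law on the diagonal. Its integral of $q$ is therefore at most $\int q\,d\mu_2$. By (2), $\nu(\theta_0)^2=\int q\,d\mu_2$. □

**Proof (of Proposition 1).** By (N1), distinct runs almost surely stay distinct. An irreducible chain has at most one stationary law, and that law dominates the irreducibility measure [8]. So (a) gives (N3). It also shows that a single run has a unique stationary law $\mu$, which is ergodic and dominates Lebesgue measure.

Let $\lambda'=\lim\frac1t\int\mathbf E\log\|Y_t\|\,d\mu$. For $\zeta>0$, the function $\phi(s)=\mathbf E\log(\|Y_\ell\|+\zeta)$ is continuous. Cutting time into blocks of length $\ell$, and averaging over the $\ell$ offsets, gives

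$$\mathbf E\log\|Y_t\|\le\frac1\ell\sum_{k<t}\mathbf E\phi(X_k)+O(1).$$

By uniqueness of $\mu$, the time averages of $\mathbf E\phi(X_k)$ converge to $\int\phi\,d\mu$ uniformly in $s$. Letting $t\to\infty$, then $\zeta\to0$, then $\ell\to\infty$, we find $\lambda(\theta_0)\le\lambda'$.

Apply the multiplicative ergodic theorem [12] to $A_t$ and $Y_t$. For almost every starting state and sequence of random numbers, every vector $(u,v)\in\mathbb R^d\times\mathbb R^n$ has an exponential growth rate. Moreover, the $v$ for which $(0,v)$ has rate below $\lambda'$ form a proper subspace. For fixed $u$, the $v$ for which $(u,v)$ has rate below $\lambda'$ lie in one translate of this subspace, which is a null set.

By (b), Fubini's theorem and the independence of the later random numbers, $DX_t\xi$ almost surely avoids this null set. Since $u$ does not change and $\lambda'>0$, (N2) follows. □

## Appendix B: Proof of Theorem 2

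By (3), Cauchy–Schwarz and Jensen's inequality, it suffices to treat uniform weights on $T$ steps, with $T$ in place of $H$. Let $G(\theta)$ be the average reward in one scenario. By (1) and Azuma's inequality, $G(\theta)-V(\theta)$ is sub-Gaussian with variance proxy $C/T$. By (S), $G$ is $e^{C_0T}$-Lipschitz in $\theta$.

Cover $\Theta$ by finitely many neighborhoods from Lemma 5, each with $\Lambda<0$. Let $|\theta-\theta'|\le r$ with $r$ small, so that both lie in one of these neighborhoods. Let $\tau$ be the first multiple of $\ell$ at which their runs in a common scenario are more than $\sqrt r$ apart. Lemma 5 and induction give $\mathbf E[\Delta_{k\ell}^\alpha;\tau\ge k\ell]\le Cr^\alpha$, so $\Pr[\tau=k\ell]\le Cr^{\alpha/2}$. Hence

$$|G(\theta)-G(\theta')|\le C\sqrt r\quad\text{outside an event }B\text{ with }\Pr[B]\le CTr^{\alpha/2}. \tag{4}$$

Let $z_j=2^jz_0$, where $z_0$ is a large multiple of $\log(2mT)$. Take nets of $\Theta$ with mesh $e^{-z_j}$ and size at most $e^{Cz_j}$. Stop at the first $j$ with $z_j\ge z_0+C_0T$. Rounding to the last net changes $\hat V-V$ by at most $2/m$. On the first net, $\mathbf E\max|\hat V-V|\le C\sqrt{z_0/(mT)}$.

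It remains to bound the links between consecutive nets. At level $j$ there are at most $e^{Cz_j}$ links $(\theta,\theta')$, each of length at most $2e^{-z_j}$. Put $W=(G-V)(\theta)-(G-V)(\theta')$. By (4), $\Pr[B]\le e^{-cz_j}$, and $|W|\le Ce^{-cz_j}$ outside $B$. For $u$ a small multiple of $\sqrt{z_jT}$, Cauchy–Schwarz gives

$$\mathbf Ee^{u|W|1_B}\le1+Ce^{-cz_j/2}e^{Cu^2/T}\le1+Ce^{-cz_j/4}\le 1+1/m .$$

The scenarios are independent, so

$$\mathbf E\max_{\text{links}}\frac1m\sum_i|W_i|\le Ce^{-cz_j}+\frac{Cz_j+1}{mu}\le Ce^{-cz_j}+\frac Cm\sqrt{\frac{z_j}T}.$$

The sum over $j$ is at most $(C/m)(1+\sqrt{z_0/T})$, which proves the theorem. □

## Appendix C: Proof of Theorem 3 and Corollary 4

**Proof (of Theorem 3).** There are four parts. We first reduce the error to a finite family of martingales. We then compare this family with a branching random walk. The last two parts apply the comparison in the two directions.

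**Part I: Reduction to martingales.** Let $T=JL$, and let $1\ge c_0\ge c_1\ge\dots\ge c_T=0$. Put

$$\mathcal E(\theta)=\frac1{\sqrt m}\sum_{i=1}^m\sum_{t<T}c_t\big(R(X^i_t(\theta))-\mathbf ER(X^i_t(\theta))\big).$$

For $0\le j<J$, let $x_{ij}(\theta)=c_{jL}\,m^{-1/2}\,\Psi_L(\theta,X^i_{jL}(\theta))$, where $\Psi_L$ uses the $j$-th block of $L$ random numbers in scenario $i$. Let $x=\sum_{ij}x_{ij}$.

Each scenario's sum in $\mathcal E$ is $e^{C_0T}$-Lipschitz in $\theta$. Take nets of a set $U\subseteq\Theta$ with meshes $2^{-k}e^{-C_0T}$, for $k\ge0$. The coarsest net $N$ has $\log|N|\le CT$. By Hoeffding's inequality and chaining, the expected largest change in $\mathcal E$ from rounding to $N$ is at most

$$\sum_kC2^{-k}\sqrt{T+k}\le C\sqrt T. \tag{5}$$

By (1) and summation by parts, $\sqrt m(\mathcal E-x)$ is a sum of $m$ independent centered terms bounded by $CL$. So for any finite $N$ with $\log|N|\le CT$,

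$$\mathbf E\max_N|\mathcal E-x|\le CL\sqrt T. \tag{6}$$

With $L=1$, these bounds and Azuma's inequality give $\mathbf E\sup_\Theta|\mathcal E|\le CT$. Taking mixtures of uniform weights, we get

$$\sqrt m\,\mathbf E\sup_\Theta|\hat V-V|\le C \tag{7}$$

for all $m$ and all nonincreasing weights that sum to one.

Given weights of horizon $H$, fix a large number $M$. Let $T$ be the least multiple of $L$ above $MH$, and set $c_t=(H/3)(w_t-w_T)^+$. The leftover weights $\min(w_t,w_T)$ are nonincreasing and have total mass $O(Me^{-M})$. By (7), $\sqrt m(\hat V-V)$ differs from $(3/H)\mathcal E$ by a term with expected supremum $O(Me^{-M})$.

Let $\bar c=\frac1J\sum_jc_{jL}\le1$. For fixed $L$, we have $T/H\to M$ and $3T\bar c/H=1+O(Me^{-M})+o(1)$. It therefore suffices to prove the following claims, in which $m,T\to\infty$.

*Upper claim.* For each $\theta_0$ and $\epsilon>0$, there are $L$ and a neighborhood $U$ of $\theta_0$ such that

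$$\limsup\mathbf E\big(\sup\nolimits_U\mathcal E/T-\kappa(\theta_0)\bar c\big)^+\le\epsilon .$$

*Lower claim.* For each nondegenerate $\theta_0$ and $\epsilon>0$, there are $L$ and a neighborhood $U$ of $\theta_0$ such that, for cubes $Q\subseteq U$ of side $e^{-o(T)}$,

$$\limsup\mathbf E\big(\kappa(\theta_0)\bar c-\sup\nolimits_Q\mathcal E/T\big)^+\le\epsilon .$$

Indeed, we take $M$ large and then $\epsilon$ small compared with $1/M$. The upper claim for $R$ and $-R$, with a finite cover of $K$, gives (a). The lower claim, (a) and upper semicontinuity of $\kappa$ give (b).

**Part II: Comparison with a branching walk.** Let $N\subseteq\Theta$ be finite. Suppose that for each $j<J$ we have a partition of $N$ into "$j$-cells." Let $I_j(\theta,\theta')$ be $1$ if $\theta$ and $\theta'$ lie in different $j$-cells, and $0$ otherwise.

For each $i$, each $j$ and each $j$-cell, draw an independent random sign. Let $e_{ij}(\theta)$ be the sign of the cell containing $\theta$. For $\sigma>0$, put

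$$y_{ij}(\theta)=c_{jL}\,\sigma\sqrt{\frac{L}{2m}}\;e_{ij}(\theta),\qquad y=\sum_{ij}y_{ij}.$$

Order the pairs $(i,j)$ by $j$ and then by $i$. Let $z_{ij}\in\mathbb R^N$ be the sum of the $x$'s that come before $(i,j)$ and the $y$'s that come after it. Fix $\beta>0$, and let $\omega_\theta\propto e^{\beta z_{ij}(\theta)}$ be the resulting probability vector on $N$. Write

$$\langle\Phi\rangle_{ij}=\mathbf E\sum_{\theta,\theta'\in N}\omega_\theta\,\omega_{\theta'}\,\Phi\big(\theta,X^i_{jL}(\theta),\theta',X^i_{jL}(\theta')\big).$$

**Lemma 8** *Fix $L,\sigma,\beta$, and let $m,T\to\infty$. Uniformly over nondecreasing 1-Lipschitz functions $\varphi$,*

$$\mathbf E\varphi\Big(\frac{\max x}T\Big)-\mathbf E\varphi\Big(\frac{\max y}T\Big)\le\frac{\log|N|}{\beta T}+\frac\beta{4mJ}\sum_{ij}\big\langle(\Gamma_L-\sigma^2I_j)^+\big\rangle_{ij}+o(1).$$

*The same holds with $x$ and $y$ exchanged, and with $(\sigma^2I_j-\Gamma_L)^+$ on the right.*

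**Proof.** By smoothing, we may assume that $\varphi$ has bounded second and third derivatives. Let $F(z)=\beta^{-1}\log\sum_\theta e^{\beta z(\theta)}$, so that $0\le F(z)-\max z\le\beta^{-1}\log|N|$. Put $\mathcal G(z)=T\varphi(F(z)/T)$. With $\omega=\nabla F(z)$, the second derivative of $\mathcal G$ in a direction $v$ is

$$\varphi'\cdot\frac\beta2\sum_{\theta,\theta'}\omega_\theta\omega_{\theta'}\big(v(\theta)-v(\theta')\big)^2+\frac{\varphi''}T\Big(\sum_\theta\omega_\theta v(\theta)\Big)^2 .$$

The third derivative is $O(\|v\|_\infty^3)$, uniformly in $N$.

Now $\mathcal G(x)-\mathcal G(y)=\sum_{ij}[\mathcal G(z_{ij}+x_{ij})-\mathcal G(z_{ij}+y_{ij})]$. Expand each term about $z_{ij}$. Condition on $z_{ij}$ and on scenario $i$ up to time $jL$. Both $x_{ij}$ and $y_{ij}$ then have mean zero, so the first-order terms vanish.

The conditional second moments of $x_{ij}(\theta)-x_{ij}(\theta')$ and $y_{ij}(\theta)-y_{ij}(\theta')$ are $c_{jL}^2L\Gamma_L/m$ and $c_{jL}^2L\sigma^2I_j/m$. Since $0\le\varphi'\le1$, the terms with $\varphi'$ contribute at most

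$$\frac{\beta L}{4m}\sum_{ij}\big\langle(\Gamma_L-\sigma^2I_j)^+\big\rangle_{ij}.$$

Both increments are $O(m^{-1/2})$ in the sup norm. So the terms with $\varphi''$ contribute $O(1)$ in total, and the remainders contribute $O(J/\sqrt m)$. Dividing by $T=JL$ gives the first bound. The second follows in the same way. □

The vector $\omega$ is random, and might favor exactly those pairs of policies whose runs behave atypically. The next lemma rules this out. It uses the fact that one block of one scenario has little influence on $\omega$.

**Lemma 9** *Let $\Phi\ge0$ be a function of two policies in $N$ and two states, and let $\Phi_t$ be its value along two runs with the same random numbers. Suppose that $\mathbf E\Phi_L\le r\Phi_0+b$ from every start. Let $P$ be a deterministic set of pairs $(\theta,\theta')$ for which $\Phi(\theta,s,\theta',s)\le a$ for all $s$. Then*

$$\langle1_P\Phi\rangle_{ij}\le(\chi r)^ja+\chi b\sum_{k<j}(\chi r)^k,\qquad\text{where }\chi=e^{C\beta L/\sqrt m}.$$

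**Proof.** Fix $(i,j)$. For $0\le k\le j$, let $\omega^k$ be the probability vector formed from $z_{ij}-\sum_{k\le l<j}x_{il}$. Then $\omega^j=\omega$, and $\omega^k$ depends on scenario $i$ only up to time $kL$.

Since $\|x_{ik}\|_\infty\le CL/\sqrt m$, we have $\omega^{k+1}_\theta\omega^{k+1}_{\theta'}\le\chi\,\omega^k_\theta\omega^k_{\theta'}$. Let

$$a_k=\mathbf E\sum_{(\theta,\theta')\in P}\omega_\theta^k\omega^k_{\theta'}\Phi_{kL},$$

with $\Phi_{kL}$ evaluated in scenario $i$. Block $k$ of that scenario is independent of $\omega^k$ and of the states at time $kL$. Hence $a_{k+1}\le\chi(ra_k+b)$. Both runs start from the same state, so $a_0\le a$. The lemma follows by induction. □

Below, $\lambda$, $\nu$ and $\kappa$ are evaluated at $\theta_0$, and $\eta>0$ is small.

**Part III: The upper claim.** Let $\Lambda=\lambda^++\eta$ and $\sigma^2=\nu^2+\eta$. Take $\alpha,\ell,\delta_0,U$ from Lemma 5, and put

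$$\Phi=\min\big\{1,\ (|s-s'|/\delta_0)^\alpha+C'|\theta-\theta'|^\alpha\big\}.$$

Since $\Lambda>0$, a large $C'$ gives $\mathbf E\Phi_\ell\le e^{\alpha\Lambda\ell}\Phi_0$. This follows from Lemma 5 when $\Phi_0<1$, and is trivial when $\Phi_0=1$. By (2) and continuity, we can choose a multiple $L$ of $\ell$, and then shrink $U$, so that $\Gamma_L\le\sigma^2$ for all $\theta,\theta'\in U$ and all states.

Let $N$ be the net of $U$ from (5). Define the $j$-cells by the largest dyadic cubes of diameter at most $e^{-(\Lambda+2\eta)jL}$. These partitions are nested, and there are at most $Ce^{d(\Lambda+2\eta)jL}$ $j$-cells.

Apply Lemma 9 to the pairs that share a $j$-cell, with $r=e^{\alpha\Lambda L}$ and $b=0$. For large $m$ we have $\chi\le e^{\alpha\eta L}$, and so

$$\langle(1-I_j)\Phi\rangle_{ij}\le C'e^{-\alpha\eta jL}.$$

By uniform continuity, for each $\zeta>0$ there is a $C_\zeta$ with $\Gamma_L\le\zeta+C_\zeta\Phi$. Also $(\Gamma_L-\sigma^2I_j)^+=(1-I_j)\Gamma_L$. So the middle term in Lemma 8 tends to zero. The first term is at most $C/\beta$, and $\beta$ is arbitrary. Hence

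$$\mathbf E\varphi(\max x/T)\le\mathbf E\varphi(\max y/T)+o(1). \tag{8}$$

To bound $\max y$, first suppose that $c_{jL}$ is $1$ for $j<k$ and $0$ afterwards. Then $\max y$ is the maximum of at most $Ce^{d(\Lambda+2\eta)kL}$ sub-Gaussian variables with variance proxy $\sigma^2kL/2$. Writing $\kappa_\eta=\sigma\sqrt{d(\Lambda+2\eta)}$, the union bound gives

$$\mathbf E(\max y-\kappa_\eta kL)^+\le C\sqrt T .$$

Any nonincreasing sequence $(c_{jL})$ in $[0,1]$ is a convex combination of such sequences. So in general $\mathbf E(\max y/T-\kappa_\eta\bar c)^+\to0$.

Apply (8) with $\varphi(u)=(u-\kappa_\eta\bar c)^+$, and then (5) and (6). Since $\kappa_\eta\to\kappa$ as $\eta\to0$, the upper claim follows.

**Part IV: The lower claim.** If $\nu=0$, the claim holds because $\mathcal E$ is $O(\sqrt T)$ in $L^2$ at any single point. So assume that $\nu>0$, and let $\sigma^2=\nu^2-\eta$ and $\beta=1/\eta$. Make the following choices in order.

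1. Take $\alpha,\ell,C_1,U$ from Lemma 6, with $\Lambda=\lambda-\eta$.
2. Take $\delta>0$ with $\beta(2\delta)^\alpha(1+4C_1)\le\eta$.
3. Take a multiple $L$ of $\ell$, and put $B=\lfloor e^{(\lambda-3\eta)L}/2\rfloor$. Make $L$ so large that:
   - $e^{-\alpha(\lambda-2\eta)L}\le1/2$;
   - the expected maximum of $B^d$ independent standard Gaussians exceeds $\sqrt{2d(\lambda-4\eta)L}$;
   - $\Gamma_L(\theta_0,s,\theta_0,s')\ge\nu^2-\eta/2$ whenever $|s-s'|\ge\delta$, as Lemma 7 allows.
4. Shrink $U$ so that its diameter is at most $\delta$, and so that $\Gamma_L\ge\sigma^2$ whenever $\theta,\theta'\in U$ and $|s-s'|\ge\delta$.

Let $Q\subseteq U$ have lowest corner $\theta_Q$ and side $\tau=e^{-o(T)}$. Let $N\subseteq Q$ consist of the points

$$\theta_Q+\tau\sum_{j<J}\frac{2k_j}{(2B)^{j+1}},\qquad k_j\in\{0,\dots,B-1\}^d .$$

Then $\log|N|\le d\lambda T$. A $j$-cell consists of the points with given digits $k_0,\dots,k_j$. Points in different $j$-cells are at least $\tau(2B)^{-(j+1)}$ apart. This is at least $e^{-(\lambda-2\eta)jL}$ for all but $o(J)$ values of $j$.

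For these $j$, apply Lemma 9 to the pairs in different $j$-cells, with

$$\Phi=\rho^{-\alpha},\qquad r=e^{-\alpha(\lambda-\eta)L},\qquad b=C_1,\qquad a=e^{\alpha(\lambda-2\eta)jL}.$$

For large $m$ we have $\chi\le\min(2,e^{\alpha\eta L})$, and so

$$\langle I_j\,\rho^{-\alpha}\rangle_{ij}\le1+4C_1 .$$

If $\rho>2\delta$, then the two states are at least $\delta$ apart, and $\Gamma_L\ge\sigma^2$. Markov's inequality therefore gives

$$\big\langle(\sigma^2I_j-\Gamma_L)^+\big\rangle_{ij}\le\sigma^2(2\delta)^\alpha(1+4C_1)\le\sigma^2\eta/\beta .$$

For the other $o(J)$ values of $j$, the left side is at most $\sigma^2$. By Lemma 8,

$$\mathbf E\varphi(\max x/T)\ge\mathbf E\varphi(\max y/T)-(d\lambda+\nu^2)\eta-o(1). \tag{9}$$

To bound $\max y$ from below, choose the digits greedily. Given $k_0,\dots,k_{j-1}$, pick $k_j$ to maximize $m^{-1/2}\sum_ie_{ij}$, and call this maximum $Z_j$. The $Z_j$ are independent and identically distributed, with variance bounded uniformly in $m$. By the central limit theorem and uniform integrability, $\mathbf EZ_j\ge\sqrt{2d(\lambda-4\eta)L}$ for large $m$.

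We have $\max y\ge\sigma\sqrt{L/2}\sum_jc_{jL}Z_j$. Writing $\kappa'_\eta=\sigma\sqrt{d(\lambda-4\eta)}$, it follows that

$$\mathbf E(\kappa'_\eta\bar c-\max y/T)^+\to0 .$$

Apply (9) with $\varphi(u)=-(\kappa'_\eta\bar c-u)^+$, and then (6). Since $\kappa'_\eta\to\kappa$ as $\eta\to0$, the lower claim follows. □

**Proof (of Corollary 4).** (i) Apply Theorem 3(a) to $\Theta$. If $\kappa_*>0$, also apply Theorem 3(b) to cubes of side $1/H$ containing a maximizer of $\kappa$. This gives the $L^1$ limit.

By Jensen's inequality, $\mathbf E\sup|\hat V-V|$ is nonincreasing in $m$. So when $\kappa_*>0$, the least adequate $m$ tends to infinity as $\epsilon\to0$ and $H\to\infty$. Its asymptotic value then follows from the $L^1$ limit.

(ii) We first show that $\kappa$ is continuous. Only lower semicontinuity at a nondegenerate $\theta_0$ needs proof. Let $\theta_k\to\theta_0$. By Theorem 3(a) and upper semicontinuity, we can choose small cubes $Q_k\ni\theta_k$, and then large $m_k$ and $H_k$, such that

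$$\sqrt{m_k}\,\mathbf E\sup_{Q_k}(\hat V-V)\le\kappa(\theta_k)+1/k$$

and the side of $Q_k$ lies between $e^{-H_k/k}$ and $1/k$. Theorem 3(b) then gives $\kappa(\theta_0)\le\liminf\kappa(\theta_k)$.

Applying Theorem 3(a) on a fine grid of cubes now shows that $\hat V\le V+\kappa/\sqrt m+o_P(1/\sqrt m)$ uniformly on $\Theta$.

For the reverse direction, note that (S) and (M) give $|V(\theta)-V(\theta')|\le e^{Ck}|\theta-\theta'|+Ce^{-ck}$ for every $k\ge1$. So $V$ is Hölder continuous, uniformly in the weights. Let $\theta^*$ maximize $V+\kappa/\sqrt m$, and pass to a subsequence along which $\theta^*\to\theta_0$.

If $\kappa(\theta_0)>0$, take a cube $Q\ni\theta^*$ of side $m^{-C}=e^{-o(H)}$ on which $V$ varies by at most $1/m$, and apply Theorem 3(b). If $\kappa(\theta_0)=0$, use the fact that $\hat V(\theta^*)-V(\theta^*)$ is $O(1/\sqrt{mH})$ in $L^2$, which follows from (1). In both cases,

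$$\max\hat V\ge V(\theta^*)+\kappa(\theta^*)/\sqrt m-o_P(1/\sqrt m).$$

Combining this with the uniform upper bound at $\hat\theta$ proves (ii). □
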